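# A cartel facing a common-pool fringe: the Stackelberg equilibrium over all strategies, for general demand and heterogeneous firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonrenewable resource sold by a cartel and by a continuum of capacity-constrained firms that pump from one deposit. For linear demand and costs, Wiszniewska-Matyszkiel and Wrona (2025) optimized the cartel's profit within three classes of strategies. We solve the game over all measurable strategies. Inverse demand may be any continuous nonincreasing function, the cartel's cost is convex, and fringe costs may be heterogeneous and nonconvex. We assume that both sides are viable and that no jump of fringe supply meets a flat part of demand. An equilibrium then exists, three scalar equations are necessary and sufficient for it, and the price path is unique and nondecreasing. In the linear model aggregate extraction paths are unique and explicit: the cartel deters the fringe exactly while its own stock exceeds a threshold. This equilibrium can lie outside all three earlier classes, and it does so at the earlier benchmark calibration.

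**Keywords:** nonrenewable resources, cartel and fringe, common pool, Stackelberg equilibrium, limit pricing

## 1 Introduction

A small firm that shares a deposit with very many others gains nothing by leaving oil in the ground, so it reacts only to the current price. A cartel facing such firms has a dilemma. A low price keeps them out, but preserves their deposit as a threat. A high price costs market share, but brings closer the day when the cartel is alone. The resulting control problem is not concave, and its data change at a date which the cartel itself influences.

Cartel-fringe models of exhaustible resources begin with Salant (1976). Gilbert (1978) and Newbery (1981) made the cartel a leader, and Groot et al. (2000, 2003) derived open-loop and feedback Stackelberg equilibria. Benchekroun et al. (2020) studied a calibrated oil market with a renewable substitute. Benchekroun et al. (2026) compare Nash–Cournot, open-loop Stackelberg and feedback Stackelberg outcomes in such a market. In these models the fringe owns its reserves and accounts for their scarcity. Another line of work studies a resource monopolist constrained by substitutes: see Hoel (1978), Wang and Zhao (2013), and Andrade de Sá and Daubanes (2016).

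The closest work is Wiszniewska-Matyszkiel and Wrona (2025), cited below as WW. They introduced the game with a common deposit and deduced from Wiszniewska-Matyszkiel (2014) that the fringe is myopic. For linear demand and costs they compared three classes of cartel strategies:

- "Deter": exclude the fringe until the cartel's deposit is empty.
- "Share": extract alongside the fringe from the start.
- "Wait": extract nothing until the common deposit is empty.

In this paper we strengthen their characterization in three ways. First, the cartel may use any measurable strategy, and the initial stocks are arbitrary. Second, we drop linearity. Under assumptions (A1)–(A4) below, Theorem 4 gives existence, a necessary and sufficient condition for equilibrium, and uniqueness of the price path. Revenue need not be concave or differentiable. Third, Theorem 6 solves the linear model explicitly, and Corollary 7 says exactly when "Deter" or "Wait" is the equilibrium. Neither ever is in the range of capacities examined numerically by WW. The possibility missing from their list is temporary deterrence followed by sharing.

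The main step is a proof of global optimality. We hold the multiplier of the common stock fixed in money of the depletion date, instead of money of date zero. The Lagrangian bound then becomes unimodal in that date.

Section 2 formulates the game, and Section 3 relates it to earlier assumptions. Section 4 contains the results, and Section 5 concludes. Standard tools and the longer proofs are in the appendices.

## 2 Formulation of the model

The cartel has stock $x=S_0^c>0$ and capacity $M^c\in(0,\infty)$. The fringe firms $i\in[0,1]$ share a stock $y=S_0^f>0$. Their capacities $m_i^f\ge0$ are integrable, with integral $M^f$. The discount rate is $r>0$.

**(A1)** The inverse demand $P:\mathbb R_+\to\mathbb R$ is continuous and nonincreasing. We put $b=P(0)$.

**(A2)** The cartel's cost $c:[0,M^c]\to\mathbb R$ is continuous, convex and nondecreasing, with $c(0)=0$ and $B:=b-c'(0+)>0$.

**(A3)** The fringe costs $c_i(q)$, $q\ge0$, are continuous in $q$ and measurable in $i$, with $c_i(0)=0$.

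Let $\sigma_i^-(p)$ and $\sigma_i^+(p)$ be the smallest and largest maximizers of $pq-c_i(q)$ on $[0,m_i^f]$. The *fringe supply* is the interval
$$\Sigma(p)=\Big[\int_0^1\sigma_i^-(p)\,di,\ \int_0^1\sigma_i^+(p)\,di\Big].$$

**(A4)** We have $0\notin\Sigma(b)$, and there is no $p$ for which both $\Sigma(p)$ and $P^{-1}(p)$ have more than one point.

The *linear model* of WW is the case
$$P(X)=\min\{\alpha-\beta X,b\},\qquad c(q)=k^cq,\qquad c_i(q)=k^fq,$$
with $\beta>0$, $0\le k^c<k^f<b<\alpha$, $M^f>0$ and a large cartel capacity, $M^c\ge\alpha/\beta$. Here $b$ is the price of a renewable substitute. This model satisfies (A1)–(A4).

A *cartel strategy* is a measurable $q^c:\mathbb R_+\to[0,M^c]$ with $\int_0^\infty q^c\,dt\le x$. A *fringe profile* is a jointly measurable family $q_i^f(t)\in[0,m_i^f]$. Its aggregate and depletion time are
$$Q^f(t)=\int_0^1q_i^f(t)\,di,\qquad T^f=\inf\Big\{T:\int_0^TQ^f\,dt\ge y\Big\}.$$
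We require $q_i^f(t)=0$ for $t>T^f$, since the wells are then dry. With $p(t)=P(q^c(t)+Q^f(t))$, the payoffs are
$$J^c=\int_0^\infty e^{-rt}\big(pq^c-c(q^c)\big)dt,\qquad J_i^f=\int_0^\infty e^{-rt}\big(pq_i^f-c_i(q_i^f)\big)dt.$$

**Definition 1.** (a) A *reaction* to $q^c$ is a fringe profile in which almost every firm maximizes its payoff, given $q^c$ and the other firms' strategies.

(b) A *Stackelberg equilibrium* consists of a cartel strategy and a reaction to it that give the largest $J^c$ among all such pairs. This payoff is denoted by $V(x,y)$.

By Proposition 1 below, all reactions to a strategy have the same aggregate, so (b) involves no selection in the leader's favor. Functions of time that agree almost everywhere are identified.

## 3 Discussion of the assumptions and the solution concept

WW define the Stackelberg equilibrium over all strategies, but their Definition 3 restricts the actual maximization to the three classes. Their formulas also use $2b-k^c\le\alpha$ and an inequality between the stocks. They assume $M^f>(\alpha-b)/\beta$ when formulating the model, and the opposite inequality when analyzing joint extraction and in the numerical work. We need none of these restrictions.

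In WW the reaction is taken to be empty when $q^c$ lies strictly between $(\alpha-k^f)/\beta-M^f$ and $(\alpha-k^f)/\beta$. Under Definition 1 a reaction exists there: the price is $k^f$, and indifferent firms supply the residual demand. The equilibrium in Theorem 6 never uses these outputs before $T^f$ if $M^f\le(\alpha-k^f)/\beta$. For such capacities it is therefore also the equilibrium under their convention.

Equality of the Hamiltonians at a change of regime is a known necessary condition in two-stage control (Tomiyama, 1985; Amit, 1986). In a nonconcave problem it need not identify a global maximum. We prove that here, together with pointwise maximization and the two stock equations, it does. The Maximum Principle is not used.

## 4 Analysis

Assumptions (A1)–(A4) hold throughout.

### 4.1 The reaction of the fringe

We first extend the myopia result of WW to our setting.

**Proposition 1.** *(a) For each $q\ge0$ there is exactly one number $R(q)\ge0$ with $R(q)\in\Sigma(P(q+R(q)))$. The function $R$ is continuous and nonincreasing, and $R(0)>0$. Total supply $X(q):=q+R(q)$ is nondecreasing.*

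*(b) Every cartel strategy has a reaction. In every reaction, $Q^f(t)=R(q^c(t))$ for a.e. $t<T^f$, and $T^f$ is the first $T$ with $\int_0^TR(q^c)\,dt=y$. Moreover, $0<T^f\le(x+y)/R(0)$.*

*Proof.* See Appendix B.1. ∎

### 4.2 Extraction before and after depletion of the common deposit

The cartel's profit flows before and after $T^f$ are
$$\pi(q)=P(X(q))q-c(q),\qquad \pi_m(q)=P(q)q-c(q).$$
They satisfy $\pi(q)\le\pi_m(q)\le Bq$. Maximizing over $q\in[0,M^c]$, define
$$h(z,w)=\max_q\{\pi(q)-zX(q)+wR(q)\},\qquad h_m(z)=\max_q\{\pi_m(q)-zq\}.\tag{1}$$
The first objective equals $\pi(q)-zq+(w-z)R(q)$. Thus $z$ is the value of a unit of the cartel's oil, and $w-z$ is the value of removing a unit from the common deposit.

Let $\hat q(z,w)$ and $q_m(z)$ be the largest maximizers in (1). Put $\hat Q=R(\hat q)$ and $\hat X=X(\hat q)$.

**Lemma 2.** *(a) The functions $\hat q$, $\hat X$ and $q_m$ are nonincreasing in each argument, and $\hat Q$ is nondecreasing in each argument. We have $q_m(z)>0$ for $z<B$, and $q_m(z)=\hat q(z,z)=0$ for $z>B$.*

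*(b) If $z,w>0$, both maximizers in (1) are unique at $(ze^{rt},we^{rt})$ for all but countably many $t\in\mathbb R$.*

*Proof.* See Appendix B.2. ∎

The next lemma compares the two regimes.

**Lemma 3.** *(a) If $z<z'$ and $h(z',w)\ge h_m(z')$, then $h(z,w)\ge h_m(z)$.*

*(b) Let $z,w>0$ and $h(z,w)=h_m(z)$. Suppose that $\hat Q(\theta z,\theta w)>0$ for some $\theta\in(0,1)$. Then $h(u,w)\ge h_m(u)$ for $u<z$, and $h(u,w)\le h_m(u)$ for $u>z$.*

*Proof.* (a) Put $q=\hat q(z',w)$ and $n=q_m(z)$. If $X(q)\ge n$, then
$$h(z,w)\ge h(z',w)+(z'-z)X(q)\ge h_m(z')+(z'-z)n\ge h_m(z).$$

Suppose now that $X(q)<n$. Since $X(n)\ge n$, there is $\tilde q\in(q,n]$ with $X(\tilde q)=n$. If $\tilde q=n$, then $R(n)=0$ and $h(z,w)\ge\pi_m(n)-zn=h_m(z)$. Otherwise $R(q)\ge R(\tilde q)>0$. For $v\in\{q,\tilde q\}$ put
$$\rho(v)=P(X(v))-\frac{c(X(v))-c(v)}{X(v)-v}.$$
This is defined because $v<X(v)\le n\le M^c$. For every $u$,
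$$\pi(v)-uX(v)+wR(v)=\pi_m(X(v))-uX(v)+R(v)\big(w-\rho(v)\big).\tag{2}$$
At $(v,u)=(q,z')$, identity (2) gives $h(z',w)\le h_m(z')+R(q)(w-\rho(q))$. Hence $w\ge\rho(q)$.

By convexity, the slope of $c$ over $[\tilde q,n]$ is at least its slope over $[q,X(q)]$. Also $P(n)\le P(X(q))$. Therefore $\rho(\tilde q)\le\rho(q)\le w$, and (2) at $(\tilde q,z)$ gives $h(z,w)\ge h_m(z)$.

(b) The case $u<z$ is (a). For $w'\in[\theta w,w)$, Lemma 2 gives $\hat Q(z,w')>0$, so
$$h(z,w')\le h(z,w)-(w-w')\hat Q(z,w')<h_m(z).$$
By (a), $h(u,w')<h_m(u)$ for every $u>z$. Let $w'\uparrow w$. ∎

### 4.3 Candidate strategies and the equilibrium

For $z,w>0$ and $T\ge0$ define
$$q_{z,w,T}(t)=\begin{cases}\hat q\big(ze^{r(t-T)},we^{r(t-T)}\big),&t<T,\\ q_m\big(ze^{r(t-T)}\big),&t\ge T.\end{cases}$$
The corresponding cumulative extractions are
$$I^c(z,w,T)=\int_0^\infty q_{z,w,T}(t)\,dt,\qquad I^f(z,w,T)=\int_0^T\hat Q(ze^{-rt},we^{-rt})\,dt.$$
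Both are finite and continuous, by Lemma 2, fact (T1) of Appendix A and dominated convergence. Consider the system
$$h(z,w)=h_m(z),\qquad I^c(z,w,T)=x,\qquad I^f(z,w,T)=y.\tag{3}$$
Finally, for $\lambda,w,T>0$ put
$$\Lambda(\lambda,w,T)=\lambda(x+y)-we^{-rT}y+\int_0^Te^{-rt}h\big(\lambda e^{rt},we^{r(t-T)}\big)dt+\int_T^\infty e^{-rt}h_m(\lambda e^{rt})\,dt.$$

**Theorem 4.** *Assume (A1)–(A4), and let $x,y>0$.*

*(a) System (3) has a solution in $(0,\infty)^3$. A cartel strategy belongs to a Stackelberg equilibrium if and only if it equals $q_{z,w,T}$ for such a solution. In that case $T^f=T$.*

*(b) For every such solution,*
$$V(x,y)=\frac1r\,h(ze^{-rT},we^{-rT}).$$
*Moreover,*
$$V(x,y)=\min_{\lambda,w>0}\ \sup_{T>0}\ \Lambda(\lambda,w,T).$$
*In particular, $V$ is concave in $x$.*

*(c) All equilibria have the same total supply $q^c+Q^f$ and the same price path. The price is nondecreasing on $\mathbb R_+$, and $Q^f$ is nondecreasing on $[0,T^f)$.*

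*(d) If two equilibria have depletion times $T_1\le T_2$, the second fringe aggregate is the first one delayed by $T_2-T_1$. If $\Sigma(p)=\{0\}$ whenever $0\in\Sigma(p)$, the pair $(q^c,Q^f)$ is unique.*

*Proof.* Solvability of (3) is proved in Appendix B.3, and parts (c) and (d) in Appendix B.4. We prove the rest here.

*Step 1: an upper bound.* This is the usual Lagrangian bound (Everett, 1963). Let $q$ be any cartel strategy, with fringe depletion time $T$, and let $\lambda,w>0$. Write $z_t=\lambda e^{rt}$ and $w_t=we^{r(t-T)}$. Since $\int_0^TR(q)\,dt=y$,
$$\begin{aligned}\Lambda(\lambda,w,T)-J^c={}&\lambda\Big(x-\int_0^\infty q\,dt\Big)\\&+\int_0^Te^{-rt}\big[h(z_t,w_t)-\pi(q)+z_tX(q)-w_tR(q)\big]dt\\&+\int_T^\infty e^{-rt}\big[h_m(z_t)-\pi_m(q)+z_tq\big]dt.\end{aligned}\tag{4}$$
All three terms are nonnegative. By Lemma 2(b), they vanish exactly when $q$ exhausts $x$ and $q=q_{\lambda e^{rT},w,T}$.

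*Step 2: the bound is unimodal in $T$.* Fix a solution $(z^*,w,T^*)$ of (3). Put $\lambda=z^*e^{-rT^*}$ and $g(T)=\Lambda(\lambda,w,T)$. For $\nu>0$ let
$$K(\nu,T)=\int_0^Te^{-rt}h(\lambda e^{rt},\nu e^{rt})\,dt.$$
By (T1), Lemma 2(b) and dominated convergence,
$$\partial_\nu K=I^f(\lambda e^{rT},\nu e^{rT},T),\qquad \partial_TK=e^{-rT}h(\lambda e^{rT},\nu e^{rT}).$$
Both derivatives are continuous. The chain rule with $\nu=we^{-rT}$ gives
$$e^{rT}g'(T)=\big[h(\lambda e^{rT},w)-h_m(\lambda e^{rT})\big]+rw\big[y-I^f(\lambda e^{rT},w,T)\big].\tag{5}$$
Since $I^f(z^*,w,T^*)=y>0$, Lemma 3(b) applies at $(z^*,w)$. So the first bracket is nonnegative for $T<T^*$ and nonpositive for $T>T^*$.

The second bracket has the same signs. Indeed, it vanishes at $T^*$, and
$$I^f(\lambda e^{rT},w,T)=\int_0^T\hat Q\big(\lambda e^{r(T-t)},we^{-rt}\big)dt$$
is nondecreasing in $T$ by Lemma 2(a). Thus $g$ is nondecreasing up to $T^*$ and nonincreasing afterwards.

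*Step 3: sufficiency.* Along $q^*=q_{z^*,w,T^*}$, the function $R(q^*(t))$ is nondecreasing on $[0,T^*)$ and has integral $y>0$. Hence the depletion time is exactly $T^*$. By (4), $q^*$ earns $g(T^*)$. A strategy with depletion time $T$ earns at most $g(T)\le g(T^*)$. So $q^*$ is optimal.

*Step 4: necessity.* Let $q$ be optimal, with depletion time $T$. Then $J^c=g(T)=g(T^*)$. By Step 1, $q=q_{z,w,T}$ with $z=\lambda e^{rT}$, and both stock equations hold. By Step 2, $g$ is constant between $T$ and $T^*$. The brackets in (5) have the same sign, so both vanish there. Thus
$$h(u,w)=h_m(u)\quad\text{for all $u$ in the closed interval between $z$ and $z^*$.}\tag{6}$$
In particular, $(z,w,T)$ solves (3).

*Step 5: the value.* Step 1 applied to $q^*$ gives $\sup_T\Lambda\ge V$ for all positive multipliers. Step 2 gives equality for one pair. Hence $V(\cdot,y)$ is a minimum of affine functions, and it is concave.

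Put $\nu=we^{-rT^*}$. By (T1), the locally Lipschitz function $e^{-rt}h(\lambda e^{rt},\nu e^{rt})$ has derivative $-re^{-rt}\pi(q^*(t))$ for a.e. $t<T^*$. Likewise, $e^{-rt}h_m(\lambda e^{rt})$ has derivative $-re^{-rt}\pi_m(q^*(t))$ for a.e. $t>T^*$. The two functions agree at $T^*$, and the second is eventually zero. Integration gives $rV=h(\lambda,\nu)$. ∎

**Remark 1.** The condition in (d) holds if the fringe costs are strictly convex. It also holds if they are linear with an atomless distribution of marginal costs. Without it, a delay can really occur, as Appendix B.5 shows. The linear model violates the condition, but we show below that no delay is possible there.

**Remark 2.** Every equilibrium is time consistent. By Proposition 1, current fringe output depends only on current cartel output and on whether the common deposit is empty. A better continuation from some date could therefore be attached to the original strategy, which would increase $J^c$.

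### 4.4 Extraction phases in the linear model

In the linear model $B=b-k^c$. Put
$$a=\alpha-k^c,\qquad \kappa=k^f-k^c,\qquad d_f=\frac{\alpha-k^f}{\beta},\qquad d_b=\frac{\alpha-b}{\beta},$$
$$M=\min\{M^f,d_f\},\qquad \Delta=y/M,\qquad E=e^{r\Delta}.$$
Then $R(q)=\min\{M,(d_f-q)^+\}$. The cartel *deters* when $q\ge d_f$ and *accommodates* when $q\le d_f-M$.

For $z\ge0$, let $h_D(z)$ and $h_S(z)$ be the maxima of $\pi(q)-zq$ on these two ranges, and let $q_D(z)$ and $q_S(z)$ be the largest maximizers. The objective is concave on each range. We obtain
$$q_D(z)=\max\Big\{d_f,\frac{a-z}{2\beta}\Big\},$$
and, for $z\le B$,
$$q_S(z)=\min\Big\{d_f-M,\ \max\Big\{0,\ d_b-M,\ \frac{a-\beta M-z}{2\beta}\Big\}\Big\},\qquad q_m(z)=\max\Big\{d_b,\frac{a-z}{2\beta}\Big\}.$$
For $z>B$ we have $q_S(z)=q_m(z)=0$. Note that $q_S\le q_m$ and $h_S\le h_m$. Define
$$G(s)=h_S(s)-h_D(s)+\frac{h_m(Es)-h_S(Es)}{E},$$
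$$\Xi(s)=\int_0^\Delta q_S(se^{rt})\,dt+\int_\Delta^\infty q_m(se^{rt})\,dt.$$
Here $s$ stands for the value of the cartel's oil when the fringe enters. The function $G$ measures the gain from admitting the fringe an instant earlier, which also ends its activity an instant earlier. The quantity $\Xi(s)$ is what the cartel sells after entry.

**Lemma 5.** *(a) If $G(0)<0$, then $G$ has a unique zero $s^*>0$, is negative before it and is positive after it. If $G(0)\ge0$, then $G>0$ on $(0,\infty)$, and we put $s^*=0$. If $M<d_f$, then $s^*<\kappa$.*

*(b) On $(0,\infty)$, the function $\Xi$ is continuous and nonincreasing, and it is strictly decreasing where positive. Also $\Xi(0+)=\infty$ and $\Xi(B)=0$.*

*Proof.* See Appendix B.6. ∎

Define the *deterrence threshold* $x^*=x^*(y)=\Xi(s^*)$, with $x^*=\infty$ if $s^*=0$. It does not depend on $x$.

**Theorem 6.** *In the linear model, the equilibrium pair $(q^c,Q^f)$ is unique for all $x,y>0$. Define $\tau$ and $s$ as follows.*

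- *If $x\le x^*$, then $\tau=0$ and $s$ solves $\Xi(s)=x$.*
- *If $x>x^*$, then $s=s^*$ and $\tau>0$ solves $\int_0^\tau q_D(s^*e^{-rt})\,dt=x-x^*$.*

*With $z_t=se^{r(t-\tau)}$, the equilibrium is*
$$(q^c(t),Q^f(t))=\begin{cases}(q_D(z_t),0),&t<\tau,\\(q_S(z_t),M),&\tau<t<\tau+\Delta,\\(q_m(z_t),0),&t>\tau+\Delta,\end{cases}\tag{7}$$
*and $rV(x,y)=h_D(se^{-r\tau})+G(s)$.*

*Proof.* By Theorem 4 an equilibrium exists, and each one comes from a solution $(z,w,T)$ of (3). The first objective in (1) is affine on $[d_f-M,d_f]$. So $\hat q$ never lies inside this interval, and
$$h(u,v)=\max\{h_D(u),\ h_S(u)+(v-u)M\}.\tag{8}$$
The cartel's output is nonincreasing on $[0,T)$. Hence it deters up to some time $\tau\ge0$ and accommodates on $(\tau,T)$. The equation $I^f=y$ gives $T=\tau+\Delta$. With $s=z/E$ we obtain the form (7).

On $(\tau,T)$ the second term of (8) attains the maximum. Letting $t\uparrow T$ and using (3), we get
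$$(w-z)M=h_m(Es)-h_S(Es).$$
At time $\tau$ the multipliers are $(z/E,w/E)$, so the second term of (8) minus the first equals $G(s)$. By continuity this difference is nonnegative, and it is zero if $\tau>0$. Together with $I^c=x$, this gives
$$G(s)\ge0,\qquad \tau G(s)=0,\qquad x=\int_0^\tau q_D(se^{-rt})\,dt+\Xi(s).$$
If $\tau>0$, Lemma 5 gives $s=s^*$ and $x>x^*$. If $\tau=0$, it gives $s\ge s^*$ and $x=\Xi(s)\le x^*$. In either case $(\tau,s)$ is uniquely determined as stated. The value follows from Theorem 4(b) and from (8) at time zero. ∎

### 4.5 Comparison with "Deter", "Share" and "Wait"

**Corollary 7.** *In the linear model the following hold.*

*(a) The threshold $x^*(y)$ is nonincreasing in $y$. It is finite if and only if*
$$h_D(0)>(1-e^{-r\Delta})\,h_S(0)+e^{-r\Delta}\,h_m(0).$$
*While the common deposit is nonempty, the cartel deters exactly when the remaining stocks satisfy $S^c(t)>x^*(S^f(t))$.*

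*(b) The equilibrium is of class "Deter" if and only if $x^*=0$. This holds if and only if $M^f\ge d_f$ and $k^f-k^c\ge e^{-r\Delta}(b-k^c)$.*

*(c) For $M^f\ge d_f$, the equilibrium is of class "Wait" if and only if $x\le x^*$. For $M^f<d_f$, it is of class "Wait" if and only if*
$$x\le\frac1r\int_{E(a-\beta M^f)}^\infty q_m(u)\,\frac{du}{u}.\tag{9}$$

*(d) If $M^f\le d_b$, the equilibrium is never "Deter" or "Wait".*

*(e) If $0<x^*<x$, the equilibrium is in none of the three classes.*

*Proof.* See Appendix B.7. ∎

Part (d) corrects the numerical findings of WW, whose examples of optimal "Deter" and "Wait" have $M^f<d_b$. Both behaviors do occur, but only for larger fringe capacities.

### 4.6 Numerical illustration

The benchmark of WW is $\alpha=225.5$, $\beta=4.3$, $b=102.5$, $k^c=18$, $k^f=62.5$, $r=0.028$, $x=1212$ and $y=619.5$. Their table omits $M^f$. We take $M^f=28$, which reproduces their horizon of 64.5 years and their payoff from "Wait".

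For $2\le s\le44$ we have
$$G(s)\approx-182.27+9.3023\,s-0.049884\,s^2.$$
Hence $s^*\approx22.25$ and $x^*\approx875<1212$. The equilibrium has three phases.

| Phase | Duration (years) | Price |
|---|---|---|
| Deterrence | 8.9 | 62.5 |
| Joint extraction | 22.1 | rises from 72.7 to 82.2 |
| Cartel alone | 25.5 | 102.5 |

The cartel earns about 36,760. The best payoffs in the classes "Share", "Deter" and "Wait" are about 36,570, 35,630 and 32,280.

WW report about 53,500 for "Share", which is not attainable. The price term in their integral $I_1^c$ contains $+M^f\beta$ where the inverse demand gives $-M^f\beta$.

## 5 Conclusions and further research

Under (A1)–(A4), the cartel's nonconcave problem reduces to three scalar equations. Every positive solution is globally optimal, and all of them give the same nondecreasing price path. In the linear model one threshold determines the order of extraction. The cartel spends any stock above it on deterrence and then lets the fringe run down the common deposit. The threshold does not increase when that deposit is larger.

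The proof uses convexity of the cartel's cost in Lemma 3. In Step 2 it uses the fact that demand and costs depend neither on time nor on the remaining stocks. Increasing returns for the cartel, a falling price of the substitute and stock-dependent costs are therefore not covered. Neither is a fringe with several separate deposits.

## Appendix A. Methodology

We use three standard facts.

**(T1) Maxima of affine functions.** The objectives in (1) are continuous in $q$ on a compact interval and affine in the multipliers. Hence $h$ and $h_m$ are convex and Lipschitz, with subgradients $(-\hat X,\hat Q)$ and $-q_m$. Limits of maximizers are maximizers. So wherever the maximizer is unique, the largest maximizer is continuous and the maximum is differentiable.

**(T2) Kakutani's theorem on an interval.** A correspondence from a compact interval to itself with a closed graph and nonempty convex values has a fixed point.

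**(T3) The Poincaré–Miranda theorem** (Miranda, 1940). Let $f_1,f_2$ be continuous on a closed rectangle. Suppose $f_1$ is positive on one side and negative on the opposite side, and the same holds for $f_2$ on the other pair of sides. Then $f_1$ and $f_2$ have a common zero.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(a) The functions $\sigma_i^\mp$ are the left and right derivatives of the convex function $p\mapsto\max_q(pq-c_i(q))$, which is measurable in $i$. Hence they are jointly measurable. They are also nondecreasing, and respectively left and right continuous. Moreover, $\sigma_i^+(p)\le\sigma_i^-(p')$ for $p<p'$.

By dominated convergence, $\Sigma$ has a closed graph. Applying (T2) to $Q\mapsto\Sigma(P(q+Q))$ on $[0,M^f]$ gives a solution $Q$.

Let $Q,Q'$ be solutions for $q,q'$, and put $X=q+Q$ and $X'=q'+Q'$. Suppose that $Q<Q'$ and $X<X'$. Monotonicity of supply gives $P(X)\le P(X')$, and monotonicity of demand gives the reverse inequality. The common price then violates (A4). By symmetry, $(Q'-Q)(X'-X)\le0$ always holds.

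Since $q'-q=(X'-X)-(Q'-Q)$, for $q'\ge q$ both $X'-X$ and $Q-Q'$ lie in $[0,q'-q]$. This gives uniqueness, monotonicity and continuity. Finally, $R(0)=0$ would mean $0\in\Sigma(b)$.

(b) A single firm affects neither $p$ nor $T^f$. Its strategy is therefore optimal exactly when it maximizes $p(t)q-c_i(q)$ for a.e. $t<T^f$. By Fubini's theorem, a reaction satisfies $Q^f(t)\in\Sigma(p(t))$ for a.e. $t<T^f$. That is, $Q^f(t)=R(q^c(t))$. The bounds on $T^f$ follow from $R\le M^f$ and
$$\int_0^TR(q^c)\,dt=\int_0^T\big(X(q^c)-q^c\big)dt\ge TR(0)-x.$$

To construct a reaction we use the convexifying effect of a continuum (Aumann, 1965). Let $T$ be the first time at which $\int_0^TR(q^c)\,dt=y$. For $t<T$, put $p(t)=P(X(q^c(t)))$ and let $j(t)$ be the least $j\in[0,1]$ with
$$\int_0^j\sigma_i^+(p(t))\,di+\int_j^1\sigma_i^-(p(t))\,di=R(q^c(t)).$$
The left side is measurable in $t$, and it is continuous and nondecreasing in $j$ with range $\Sigma(p(t))$. So $j(t)$ exists and is measurable. Let firms $i\le j(t)$ extract $\sigma_i^+(p(t))$ and the others $\sigma_i^-(p(t))$, and let all stop at $T$. This profile is a reaction. ∎

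### B.2 Proof of Lemma 2

We use the standard argument of monotone comparative statics (Topkis, 1978). Let $z\le z'$ and $w\le w'$. Let $q$ and $q'$ be maximizers for $h$ at $(z,w)$ and $(z',w')$. Adding the two optimality inequalities gives
$$(z'-z)\big(X(q')-X(q)\big)+(w'-w)\big(R(q)-R(q')\big)\le0.\tag{10}$$
If $q'>q$, both terms are nonnegative, so both optimality inequalities are equalities. Then $q'$ is also a maximizer at $(z,w)$. It follows that $\hat q(z',w')\le\hat q(z,w)$, and Proposition 1 gives the monotonicity of $\hat X$ and $\hat Q$.

If $z<z'$ and $w<w'$, then $q'>q$ contradicts (10), because $X(q')-X(q)$ and $R(q)-R(q')$ sum to $q'-q$. So along the ray $(ze^{rt},we^{rt})$, the open intervals between the smallest and largest maximizers are pairwise disjoint. Only countably many can be nonempty.

The same argument with $R\equiv0$ applies to $h_m$. The remaining claims follow from $\pi(q)\le\pi_m(q)\le Bq$ and from $\pi_m(q)/q\to B$ as $q\downarrow0$. ∎

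### B.3 Solvability of system (3)

For $z>0$ let
$$\omega(z)=\min\{w\ge z:\ h(z,w)\ge h_m(z)\}.$$
The set is closed, and it is nonempty because $h(z,w)\ge(w-z)R(0)$. Since $h(z,z)\le h_m(z)$, continuity gives $h(z,\omega(z))=h_m(z)$. By Lemma 3(a), $\omega$ is nondecreasing. For $z\ge B$ we have $h(z,z)=h_m(z)=0$, so $\omega(z)=z$.

Fix $\bar T>(x+y)/R(0)$ and $z_+>Be^{r\bar T}$. Choose $z_-\in(0,B/2)$ so small that
$$\frac{q_m(B/2)}{r}\ln\frac{B}{2z_-}>x.$$
Take the graph of $\omega$ over $[z_-,z_+]$ and fill its jumps with vertical segments. The result is an arc $\Gamma$, continuously parametrized by $z+w$. Since $h$ is continuous and nondecreasing in $w$, the equation $h(z,w)=h_m(z)$ holds on all of $\Gamma$.

On the rectangle $\Gamma\times[0,\bar T]$ put
$$f_1=I^c-x,\qquad f_2=I^f-y+\frac{T}{\bar T}(I^c-x).$$
The signs on the four sides are as follows.

- At $(z_-,\omega(z_-))$, extraction after $T$ already exceeds $x$, so $f_1>0$.
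- At $(z_+,z_+)$, Lemma 2(a) gives $I^c=0$, so $f_1<0$.
- At $T=0$, we have $f_2=-y<0$.
- At $T=\bar T$, we have $f_2=I^c+I^f-x-y\ge\bar TR(0)-x-y>0$.

By (T3), $f_1$ and $f_2$ have a common zero. It solves (3), and $T>0$ because $y>0$. ∎

### B.4 Proof of Theorem 4(c) and (d)

*Monotonicity.* Take a solution $(z,w,T)$. By Lemma 2, $Q^f$ is nondecreasing before $T$. Total supply is nonincreasing before $T$, where it is at least $\hat X(z,w)$. It is also nonincreasing after $T$. For $u>z$, Lemma 3(b) and (T1) give
$$h_m(u)\ge h(u,w)\ge h_m(z)-(u-z)\hat X(z,w)\ge h_m(u)+(u-z)\big(q_m(u)-\hat X(z,w)\big).$$
Thus $q_m(u)\le\hat X(z,w)$. So total supply is nonincreasing on $\mathbb R_+$, and the price is nondecreasing.

*Uniqueness of total supply.* Take two equilibria with depletion times $T_1\le T_2$. By Step 4 of the proof of Theorem 4, they come from solutions $(z_j,w,T_j)$ with a common $w$ and with $z_j=\lambda e^{rT_j}$ for a common $\lambda$. Let $X_1,X_2$ be their total supplies.

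For $t<T_1$, Lemma 2 gives
$$X_2(t)=\hat X(\lambda e^{rt},we^{r(t-T_2)})\ge\hat X(\lambda e^{rt},we^{r(t-T_1)})=X_1(t).$$
Differentiating (6) gives $\hat X(u,w)=q_m(u)$ for a.e. $u\in(z_1,z_2)$. So for a.e. $t\in(T_1,T_2)$,
$$X_2(t)\ge\hat X(\lambda e^{rt},w)=q_m(\lambda e^{rt})=X_1(t).$$
After $T_2$ the two supplies coincide. Both have integral $x+y$, so $X_1=X_2$ a.e. This proves (c).

*The fringe aggregates.* For $0<t<T_1$,
$$Q_2^f(T_2-t)=\hat Q(z_2e^{-rt},we^{-rt})\ge\hat Q(z_1e^{-rt},we^{-rt})=Q_1^f(T_1-t).$$
Both aggregates have integral $y$. Hence equality holds a.e., and $Q_2^f=0$ a.e. on $(0,T_2-T_1)$. This is the stated delay.

If $T_2>T_1$, then just after the fringe enters in the first equilibrium we have $Q_1^f>0=Q_2^f$ at a common price $p$. Both deposits are still nonempty, so $0\in\Sigma(p)\ne\{0\}$. The condition in (d) excludes this. Then $T_1=T_2$ and the two solutions coincide. ∎

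### B.5 An example with a delay

Let $P(X)=\min\{2,(X+3)/(2X)\}$ with $P(0)=2$. Take $c=0$, $M^c=3$, $c_i(q)=q$ and $m_i^f=1/4$. Assumptions (A1)–(A4) hold, and $R(q)=\min\{1/4,3-q\}$ on $[0,3]$.

On the intervals $(0,3/4)$, $(3/4,11/4)$ and $(11/4,3)$, the first objective in (1) has the respective slopes
$$2-z,\qquad \frac12-z+\frac{3}{8(q+1/4)^2},\qquad 1-w.$$
For $z\in[7/8,1]$ it follows that $\hat X(z,2)=q_m(z)=1$ and $h(z,2)=h_m(z)=2-z$.

For such $z$, take $w=2$ and $T=r^{-1}\ln(4z)$. The first multiplier at time $t$ is then $e^{rt}/4$, whatever $z$ is. While the second multiplier is below $1$, the first is below $1/2$, so $\hat q=3$ and $\hat Q=0$. Once the second exceeds $1$, we have $\hat Q=1/4$. Hence $I^f=(\ln2)/(4r)$.

The slopes also show that total supply before $T$ depends only on $e^{rt}/4$. Both before and after $T$, it equals $1$ when $e^{rt}/4\in[7/8,1]$. So $I^c$ does not depend on $z$ either. All these triples solve (3) for the same stocks, and their depletion times differ.

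### B.6 Proof of Lemma 5

(a) Put $X_S=q_S+M$, so that $X_S\le d_f\le q_D$. The function $G$ is continuous and piecewise quadratic. For $s>0$ with $s\ne B$ and $Es\ne B$,
$$G'(s)=\big[q_D(s)-X_S(s)\big]+\big[X_S(Es)-q_m(Es)\big].\tag{11}$$
We claim that $G'(s)\ge0$, with equality only if $G(s)<0$.

If $X_S(Es)=d_f$, then also $X_S(s)=d_f$, and $G'(s)=q_D(s)-q_m(Es)>0$.

Suppose that $X_S(Es)<d_f$. The first bracket in (11) is nonnegative. For $Es>B$ the second equals $M>0$. For $Es<B$,
$$X_S(Es)=\max\Big\{M,\ d_b,\ \frac{a+\beta M-Es}{2\beta}\Big\}\ge q_m(Es),$$
and equality forces both sides to equal $d_b$. So $G'(s)\ge0$, and $G'(s)=0$ requires
$$q_D(s)=X_S(s)=d_f,\qquad X_S(Es)=q_m(Es)=d_b.$$
With $\gamma=a-\beta M\ge\kappa>0$, these equalities imply $s\le2\kappa-\gamma$ and $Es\ge2B-\gamma$. Hence $2(B-E\kappa)\le(1-E)\gamma<0$, and
$$G(s)=-(\kappa-s)M+\frac{(B-Es)M}{E}=M\Big(\frac BE-\kappa\Big)<0.$$
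This proves the claim. So $G$ is nondecreasing, and it is strictly increasing where it is nonnegative.

Finally, $h_D(\kappa)=0$, so $G(\kappa)\ge h_S(\kappa)\ge0$. If $M<d_f$, then $\min\{B,a-\beta M\}>\kappa$, which gives $h_S(\kappa)>0$. Part (a) follows.

(b) We have
$$r\,\Xi(s)=\int_s^{Es}q_S(u)\frac{du}{u}+\int_{Es}^\infty q_m(u)\frac{du}{u}.$$
This gives continuity, $\Xi(0+)=\infty$ and $\Xi(B)=0$. Since $q_S(Es)\le\min\{q_S(s),q_m(Es)\}$, for a.e. $s$ we get
$$rs\,\Xi'(s)=q_S(Es)-q_S(s)-q_m(Es)\le-\max\{q_S(s),q_m(Es)\}.$$
The right side is negative whenever $\Xi(s)>0$. ∎

### B.7 Proof of Corollary 7

(a) The function $h_m-h_S$ is nonnegative. It is nonincreasing because its derivative is $q_S-q_m\le0$ a.e. So $G(s)$ is nonincreasing in $E$, and $s^*$ is nondecreasing in $y$. Also $\Xi$ is nonincreasing in both $s$ and $\Delta$. Thus $x^*$ is nonincreasing in $y$.

Finiteness of $x^*$ means $G(0)<0$, which is the stated inequality. Before $\tau$ we have $S^f=y$ and $S^c>x^*(y)$. Between $\tau$ and $T^f$ we have $S^c\le x^*(y)\le x^*(S^f)$.

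(b) The cartel holds $\min\{x,x^*\}$ when the fringe enters, so "Deter" means $x^*=0$. If $M<d_f$, then $s^*<\kappa<\min\{B,a-\beta M\}$. Hence $q_S>0$ just above $s^*$, and $x^*>0$.

If $M=d_f$, then $q_S\equiv0$ and $h_S\equiv0$. So $x^*=0$ exactly when $s^*\ge B/E$, that is, when $G(B/E)=-h_D(B/E)\le0$. The function $h_D$ is strictly decreasing and vanishes at $\kappa$, so this means $B/E\le\kappa$.

(c) "Wait" means that $\tau=0$ and $q_S(se^{rt})=0$ for $0<t<\Delta$. For $M=d_f$ the second condition is automatic.

For $M<d_f$ it says that $s\ge\bar s:=\min\{B,a-\beta M\}$. Since $\bar s>s^*$, Theorem 6 and Lemma 5(b) show that "Wait" is equivalent to $x\le\Xi(\bar s)$. The number $\Xi(\bar s)$ equals the right side of (9), and both vanish if $a-\beta M\ge B$.

(d) If $M^f\le d_b$, then $M^f<d_f$ and $a-\beta M^f\ge B$. Apply (b) and (c).

(e) Here $\tau>0$, which excludes "Share" and "Wait". The inequality $x^*>0$ excludes "Deter". ∎

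## References

Amit, R. (1986). Petroleum reservoir exploitation: switching from primary to secondary recovery. *Operations Research* 34, 534–549.

Andrade de Sá, S., Daubanes, J. (2016). Limit pricing and the (in)effectiveness of the carbon tax. *Journal of Public Economics* 139, 28–39.

Aumann, R.J. (1965). Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications* 12, 1–12.

Benchekroun, H., Elgersma, S., van der Meijden, G., Withagen, C. (2026). When OPEC leads and the fringe follows: a climate story. Tinbergen Institute Discussion Paper 2026-030/VIII.

Benchekroun, H., van der Meijden, G., Withagen, C. (2020). OPEC, unconventional oil and climate change – on the importance of the order of extraction. *Journal of Environmental Economics and Management* 104, 102384.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11, 399–417.

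Gilbert, R. (1978). Dominant firm pricing policy in a market for an exhaustible resource. *Bell Journal of Economics* 9, 385–395.

Groot, F., Withagen, C., de Zeeuw, A. (2000). Open-loop von Stackelberg equilibrium in the cartel-vs.-fringe model. *Energy Economics* 22, 209–223.

Groot, F., Withagen, C., de Zeeuw, A. (2003). Strong time-consistency in the cartel-versus-fringe model. *Journal of Economic Dynamics and Control* 28, 287–306.

Hoel, M. (1978). Resource extraction, substitute production, and monopoly. *Journal of Economic Theory* 19, 28–37.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana* (2) 3, 5–7.

Newbery, D.M.G. (1981). Oil prices, cartels, and the problem of dynamic inconsistency. *Economic Journal* 91, 617–646.

Salant, S.W. (1976). Exhaustible resources and industrial structure: a Nash–Cournot approach to the world oil market. *Journal of Political Economy* 84, 1079–1093.

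Tomiyama, K. (1985). Two-stage optimal control problems and optimality conditions. *Journal of Economic Dynamics and Control* 9, 317–337.

Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Wang, M., Zhao, J. (2013). Monopoly extraction of a nonrenewable resource facing capacity constrained renewable competition. *Economics Letters* 120, 503–508.

Wiszniewska-Matyszkiel, A. (2014). Open and closed loop Nash equilibria in games with a continuum of players. *Journal of Optimization Theory and Applications* 160, 280–301.

Wiszniewska-Matyszkiel, A., Wrona, M. (2025). A cartel-fringe model in a nonrenewable resource economy with many fringe firms extracting from a common deposit. arXiv:2512.16006.
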